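\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\wcol}{\operatorname{wcol}}
\newcommand{\WR}{\operatorname{WR}}
\newcommand{\load}{\operatorname{load}}
\newcommand{\lead}{\operatorname{lead}}
\newcommand{\cre}{\operatorname{cr}}

\title{Distributed Execution of Greedy Algorithms with Small Vertex-Averaged Complexity on Bounded-Expansion and Minor-Free Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the LOCAL model, and measure an algorithm by the average, over all vertices, of the round in which a vertex stops communicating. Barenboim and Tzur showed that some greedy problems, such as maximal independent set, take $O(\log^* n)$ rounds on average when the arboricity is bounded, however large the degrees are. We ask on which networks this holds for \emph{all} greedy problems. A greedy algorithm of locality $t$ visits the vertices in an arbitrary order and reads the radius-$t$ ball of each.

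We prove that on every class of bounded expansion, every greedy algorithm of constant locality can be executed with vertex-averaged complexity $O(\log^* n)$ deterministically, which is optimal, and $O(1)$ in expectation. On graphs that exclude a fixed minor, such as planar graphs, every locality $t\ge2$ is handled almost without loss: the bounds are $O(t\log^4t\log^* n)$ and $O(t\log^4t)$. Bounded arboricity does not suffice. There is a greedy problem of locality two that requires $\Omega(\log n/\log\log n)$ rounds on average on graphs of arboricity two, even with randomization. Our algorithms use unbounded messages and local computation.
\end{abstract}

\section{Introduction}

\subsection{Computational Model}

The network is an $n$-vertex graph $G=(V,E)$. Its vertices know $n$, hold distinct IDs from $\{1,\dots,n^3\}$, and may hold further inputs. They exchange messages with their neighbors in synchronous rounds. Neither the message size nor the local computation is restricted.

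A vertex \emph{terminates} at some time after fixing its output. From then on it sends nothing, and in particular it does not forward messages. The \emph{vertex-averaged complexity} of an algorithm is the mean termination round of the vertices, maximized over graphs, inputs and IDs. For a randomized algorithm we take the expectation of this mean. Our upper bounds use this convention, which is that of Barenboim and Tzur \cite{BT}. Our lower bound holds even if a vertex is charged only until it fixes its output, as in \cite{Feu}.

A \emph{greedy algorithm of locality $t$} is an algorithm in the SLOCAL model of Ghaffari, Kuhn and Maus \cite{GKM}. It processes the vertices one at a time. When $v$ is processed, the algorithm reads the radius-$t$ ball of $v$, with the records already stored in it. It then stores at $v$ a record that includes the output of $v$. The result must be correct for every processing order. To \emph{execute} such an algorithm is to compute its outputs for some order.

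\subsection{Motivation}

Most symmetry-breaking problems are trivial for a greedy algorithm. More generally, suppose that partial solutions of a problem can be checked within radius $r$, and can always be extended to any one further vertex. Then the problem has a greedy algorithm of locality $2r$. The distributed difficulty lies entirely in scheduling the greedy steps.

If $t$ and the maximum degree $\Delta$ are constants, a coloring of the power graph $G^t$ gives a schedule in $O(\log^* n)$ rounds. Without a degree bound this fails even on trees, where a maximal independent set (MIS) requires $\Omega(\sqrt{\log n/\log\log n})$ rounds in the worst case \cite{BGKO}. A sparse network has few vertices of high degree, so one may hope that they delay only a few others. However, every vertex of a sparse network may have such a vertex as a neighbor. Moreover, once $t\ge2$, unprocessed vertices have to coordinate through processed ones, which then cannot terminate.

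\section{Related Work}

Feuilloley \cite{Feu} introduced the averaged measure, and proved that deterministic $3$-coloring of rings needs $\Omega(\log^* n)$ rounds also on average. Barenboim and Tzur \cite{BT} obtained averaged bounds that depend on the arboricity $a$. Their general method \cite[Theorem 8.2]{BT} replaces $\Delta$ by $a$ in the running time of a problem whose partial solutions can be extended. It peels off layers of degree $O(a)$ and solves the problem on the subgraph induced by each layer. This relies on the constraints being between neighbors.

Balliu, Ghaffari, Kuhn and Olivetti \cite{BGKO} proved an averaged lower bound of $\Omega(\sqrt{\log n/\log\log n})$ for MIS on general graphs. They also gave fast averaged algorithms for ruling sets, matching and sinkless orientation. Averaged complexities of locally checkable problems on trees of \emph{bounded} degree are classified in \cite{BBKOS1,BBKOS2}.

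For arbitrary greedy algorithms on sparse graphs of unbounded degree, we know of no averaged bound better than the worst-case ones. Network decomposition executes locality $t$ in $t\log^{O(1)}n$ rounds on every graph \cite{GKM,RG}. On classes of bounded expansion, the vertex orders that witness sparsity can be computed in $O(\log n)$ rounds \cite{NO16,AORS}, and they yield sparse neighborhood covers \cite{GKS}. On minor-free graphs, $O(\log^* n)$ rounds suffice to find a partition of constant diameter that cuts a small constant fraction of the \emph{edges} \cite{CHW,Chang}. When degrees are unbounded, this does not separate the parts in $G^t$, since most vertices may be close to a cut edge.

\section{Goal}

The work of \cite{BT} suggests that averaging lets sparsity take the place of bounded degree. We want to know whether this is true for all greedy algorithms, which notion of sparsity it requires, and how the averaged complexity depends on the locality.

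\section{Overview of Our Results and Comparison with Previous Work}

Our first result (Theorem \ref{thm:general}) applies to every graph. Let $c$ bound its weak $2t$-coloring number, a radius-$2t$ analogue of degeneracy defined in Section \ref{sec:prelim}. Then every greedy algorithm of locality $t$ can be executed deterministically with vertex-averaged complexity $(ct)^{O(1)}\log^* n$. For constant $t$ this is $O(\log^* n)$ on every class of bounded expansion. These classes include the planar graphs, the graphs of bounded degree, and all classes that exclude a minor or a topological minor \cite{NO12}. The bound is tight by \cite{Feu}.

Our second result (Theorem \ref{thm:minor}) makes the dependence on $t$ nearly linear when a fixed minor is excluded. On a long path, just reading the radius-$t$ ball takes $\Omega(t)$ rounds. Thus, on these graphs, turning a sequential algorithm into a distributed one costs only a factor of $O(\log^4t\log^* n)$ on average. In both results, randomization removes the factor $\log^* n$ (Theorem \ref{thm:rand}).

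Our third result (Theorem \ref{thm:lower}) shows that replacing $\Delta$ by $a$ is impossible already for locality two. More generally, sparsity at any one fixed radius is not enough for all localities.

Table \ref{tab} lists the bounds. The randomized upper bounds hold in expectation, and the output is always correct.

\begin{table}[h]
\centering
\begin{tabular}{|p{4.2cm}|p{5.2cm}|p{4.2cm}|}
\hline
\textbf{Graphs and locality} & \textbf{Our vertex-averaged time} & \textbf{Previous time (worst case)}\\
\hline
Bounded expansion,\newline constant $t$ & $O(\log^* n)$ (Det.)\newline $O(1)$ (Rand.) & $O(\log n)$, via \cite{NO16,AORS}\\
\hline
Fixed excluded minor,\newline any $t\ge2$ & $O(t\log^4t\log^* n)$ (Det.)\newline $O(t\log^4t)$ (Rand.) & $t\log^{O(1)}n$ \cite{GKM,RG}\\
\hline
$\wcol_{2t}(G)\le c$, any $t$ & $(ct)^{O(1)}\log^* n$ (Det.)\newline $(ct)^{O(1)}$ (Rand.) & $t\log^{O(1)}n$ \cite{GKM,RG}\\
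\hline
Arboricity $2$, $t=2$ & $\Omega(\log n/\log\log n)$ for one problem (Det.\ and Rand.) & $\log^{O(1)}n$ \cite{GKM,RG}\\
\hline
\end{tabular}
\caption{Executing a greedy algorithm of locality $t$.}\label{tab}
\end{table}

Our algorithms never compute the vertex order that witnesses sparsity. Instead, each edge solves a local optimization problem, and the order serves only to bound the sum of the optima. This gives every unprocessed vertex a tree, small on average, such that the trees of any two conflicting vertices meet. From these trees we schedule half of the unprocessed vertices in each phase. We also keep the number of forwarding vertices proportional to the number of unprocessed ones.

\section{Preliminaries}\label{sec:prelim}

Logarithms are to base $2$. The \emph{diameter in $H$} of a vertex set is the largest distance in $H$ between two of its members. The set need not be connected. For a subgraph $T$ we write $|T|$ for its number of vertices.

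Let $\prec$ be a linear order on $V$. A vertex $u$ is \emph{weakly $r$-reachable} from $v$ if some path of at most $r$ edges from $v$ to $u$ has $u$ as its least vertex. The set of these vertices is $\WR_r(v)$, and it contains $v$. The \emph{weak $r$-coloring number} $\wcol_r(G)$ is the minimum over all orders of $\max_v|\WR_r(v)|$ \cite{KY}. It does not increase when passing to a subgraph, and $\wcol_1$ is the degeneracy plus one.

We use four published results. Part (a) of the first may be read as the definition of bounded expansion. Throughout, $h\ge4$ is a constant.

\begin{fact}\label{f:wcol}
(a) \cite{Zhu} A class has bounded expansion if and only if, for every $r$, $\wcol_r$ is bounded on the class.
(b) \cite{HOQRS} Every $K_h$-minor-free graph has $\wcol_r=O(r^{h-1})$.
\end{fact}

\begin{fact}[Weighted defective coloring \cite{Kuhn,KS}]\label{f:def}
Let a graph have nonnegative edge weights and IDs of size $n^{O(1)}$, and let $0<\epsilon<1$. In $O(\log^* n)$ deterministic rounds its vertices can be colored with $O(\epsilon^{-2})$ colors, so that the monochromatic edges carry at most an $\epsilon$ fraction of the weight.
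\end{fact}

\begin{fact}[Padded partitions \cite{KPR,FT}]\label{f:kpr}
There is $\beta_0=\beta_0(h)$ with the following property. For every $D>0$, every $K_h$-minor-free graph $H$ has a random partition into sets of diameter at most $D$ in $H$, such that each ball of radius $r\ge1$ is split with probability at most $\beta_0r/D$.
\end{fact}

\begin{fact}[Metric weak coloring numbers \cite{BP}]\label{f:bp}
There is an integer $\gamma=\gamma(h)$ with the following property. For every $r\ge1$, every $K_h$-minor-free graph $H$ has a linearly ordered partition into parts of diameter at most $r/2$ in $H$, such that each vertex reaches at most $\gamma$ parts. Here $x$ \emph{reaches} $P$ if some path of at most $r$ edges from $x$ to $P$ meets no part earlier than $P$.
\end{fact}

The last two facts are existence statements, and are needed only for minor-free graphs.

Finally, we break ties between shortest paths. Sort the edges by the IDs of their endpoints, and give the $i$-th edge the cost $2^i$. The \emph{canonical path} $\pi(x,y)$ is the cheapest of the shortest paths between $x$ and $y$. Two paths can be compared using only the IDs on them. Every subpath of a canonical path is canonical. A canonical path remains canonical in every subgraph that contains it.

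\section{Basic Techniques}

\subsection{Procedure Trees}

The input of Procedure Trees is a graph $H$, a radius $r\ge1$, and a set $X\subseteq V(H)$ with positive weights $w$. A \emph{link} is a pair of distinct vertices $x,y\in X$ at distance at most $r$. Its \emph{path} is $\pi(x,y)$. For an edge $e$ of $H$, let $\Lambda_e$ be the graph on $X$ formed by the links whose paths contain $e$.

\begin{enumerate}
\item For every edge $e$, its endpoint of smaller ID computes a minimum-weight vertex cover $C_e$ of $\Lambda_e$. The members of $C_e$ \emph{own} $e$.
\item Every $x\in X$ forms the tree $T_x$. It consists of $x$ and the paths $\pi(x,z)$ to all endpoints $z$ of edges that $x$ owns.
\end{enumerate}

Both steps take $O(r)$ rounds. The number of links may be quadratic in $|X|$, but the next lemma shows that the trees are small on average. Part (d) is a form of the short-path closure lemma of Drange et al.\ \cite{Drange}.

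\begin{lemma}\label{lem:trees}
Let $c\ge\wcol_r(H)$.
\begin{enumerate}
\item[(a)] Every vertex of $T_x$ is within $r$ steps of $x$ inside $T_x$.
\item[(b)] For every link $\{x,y\}$, the path $\pi(x,y)$ lies in $T_x\cup T_y$, and the two trees share a vertex.
\item[(c)] $\sum_{x\in X}w(x)|T_x|\le cr^2w(X)$.
\item[(d)] At most $cr|X|$ vertices belong to $X$ or to the path of a link.
\end{enumerate}
\end{lemma}

\begin{proof}
The weights are positive, so $C_e$ contains no isolated vertex of $\Lambda_e$. Hence an edge owned by $x$ lies on the path of a link of $x$, and it adds to $T_x$ an initial segment of that path. This proves (a), and shows that each owned edge adds at most $r$ vertices.

Every edge of $\pi(x,y)$ is owned by $x$ or by $y$, and lies in the tree of that owner. Walk along the path from $x$, and let $z$ be its last vertex in $T_x$. Either $z=y$, or the next edge is owned by $y$. In both cases $z\in T_y$, which proves (b).

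Fix an order with $|\WR_r(v)|\le c$ for all $v$. Let $Y_x$ be the union of the paths $\pi(x,m)$ over $m\in\WR_r(x)$. It has at most $(c-1)r$ edges and at most $cr$ vertices. For a link $\{x,y\}$, let $m$ be the least vertex of its path. Then $m\in\WR_r(x)\cap\WR_r(y)$, and
\[
\pi(x,y)=\pi(x,m)\cup\pi(y,m)\subseteq Y_x\cup Y_y .
\]
This proves (d). It also shows that $\{x:e\in Y_x\}$ is a vertex cover of $\Lambda_e$, so it weighs at least $w(C_e)$. Summing over $e$ gives $\sum_e w(C_e)\le(c-1)r\,w(X)$. Therefore
\[
\sum_x w(x)|T_x|\le w(X)+r\sum_e w(C_e)\le cr^2w(X).\qedhere
\]
\end{proof}

\subsection{Executing a Greedy Algorithm by Repeated Halving}

Fix the locality $t$. For $U\subseteq V$, the \emph{links of $U$} are its links in $G$ for the radius $t$. Let $A(U)$ consist of $U$ and the vertices on the paths of these links. Let $G_U$ be the subgraph induced by $A(U)$. The links of $U$ and their paths are the same in $G_U$ as in $G$.

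\begin{definition}
A \emph{$(\lambda,D)$-selection} for $U$ is a subset of $U$, partitioned into clusters of diameter at most $D$ in $G_U$. Each cluster has one of $\lambda$ colors, and no link of $U$ joins two different clusters of the same color.
\end{definition}

\begin{lemma}\label{lem:sim}
Let $c\ge\max\{2,\wcol_t(G)\}$. Suppose that, for every $U$, a $\tau$-round procedure on $G_U$ computes a $(\lambda,D)$-selection that contains at least half of $U$. Put $R=\tau+\lambda(D+t)$. Then every greedy algorithm of locality $t$ can be executed with vertex-averaged complexity $O(R\log(ct))$ and worst-case complexity $O(R\log n)$. If the selection contains half of $U$ only in expectation, the averaged bound holds in expectation.
\end{lemma}

\begin{proof}
First, every vertex learns its radius-$t$ ball, with the inputs. Let $U_0=V$. In phase $j$, the unprocessed vertices form the set $U_j$, and the active vertices form $A(U_j)$. We maintain that every unprocessed vertex knows all records stored within distance $t$ of it.

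A phase computes a selection for $U_j$ and then goes through its colors. In each cluster of the current color, the member of least ID collects what the members know, performs their greedy steps one by one, and returns the records. Each member sends its record along the paths of its links, which preserves the invariant. Different clusters of one color are more than $t$ apart in $G$. So the outcome is the same as if they were processed one after another.

The vertices that were not selected form $U_{j+1}$. We have $A(U_{j+1})\subseteq A(U_j)$, and within $O(t)$ rounds every active vertex learns whether it belongs to $A(U_{j+1})$. If it does not, it has already been processed, and it terminates.

A phase takes $O(R)$ rounds, and $|U_j|\le n2^{-j}$. This gives the worst-case bound. By Lemma \ref{lem:trees}(d), the sum of the termination rounds is at most
\[
O(R)\cdot\sum_{j\ge0}\min\{n,\;ct\,n2^{-j}\}=O(nR\log(ct)).
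\]
In the randomized case $\mathbb E|U_j|\le n2^{-j}$, and the same sum bounds the expectation.
\end{proof}

In the rest of the paper, a selection procedure starts by running Procedure Trees on $G_U$, with $X=U$, unit weights and radius $t$. The \emph{load} of a vertex $z$ is the number of $x\in U$ with $z\in T_x$. By Lemma \ref{lem:trees}, every vertex of $G_U$ has positive load, and
\begin{equation}\label{eq:load}
\sum_z\load(z)\le ct^2|U| .
\end{equation}

\section{Deterministic Algorithms}

\subsection{Bounded Expansion: $O(\log^* n)$ Vertex-Averaged Complexity for Constant Locality}

Let $c\ge\max\{2,\wcol_{2t}(G)\}$ be known to the vertices. Put $k=ct^2$ and $B=64c^2k^2$. Once the trees and loads are computed, Procedure Popular-Leaders proceeds as follows.

\begin{enumerate}
\item Every $x\in U$ chooses as its \emph{leader}, $\lead(x)$, a vertex of maximum load in $T_x$.
\item A leader $p$ is \emph{popular at} $z$ if at least $\load(z)/B$ vertices $x$ satisfy $z\in T_x$ and $\lead(x)=p$. A vertex $x\in U$ is \emph{content} if its leader is popular at every vertex of $T_x$. The \emph{rivals} of $x$ are the other leaders that are popular at some vertex of $T_x$.
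\item Form a weighted graph $F$ on the leaders. For every $x\in U$ and every rival $q$ of $x$, add one unit of weight to the edge $\{\lead(x),q\}$. Color $F$ by Fact \ref{f:def}, with $\epsilon=1/(4Bk)$.
\item Select $x$ if it is content and no rival of $x$ has the color of $\lead(x)$. The selected vertices with a common leader form a cluster, which takes the color of that leader.
\end{enumerate}

The main point is that most vertices are content. If every $x$ chose the least vertex of $T_x$ in an optimal order, then at most $c$ leaders would appear at any vertex. We show that the heaviest vertex is an adequate substitute for the least one.

\begin{lemma}\label{lem:content}
At least $3|U|/4$ vertices of $U$ are content.
\end{lemma}

\begin{proof}
Fix an order of $G_U$ with $|\WR_{2t}(v)|\le c$ for all $v$. Let $m(x)$ be the least vertex of $T_x$. Any two vertices of $T_x$ are joined inside $T_x$ by a path of at most $2t$ edges. Hence
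\begin{equation}\label{eq:top}
m(x)\in\WR_{2t}(z)\qquad\text{for all }z\in T_x .
\end{equation}
For a vertex $m$, let
\[
J(m)=\{p:\ m\in\WR_{2t}(p)\text{ and }\load(p)\ge\load(m)\}.
\]
By \eqref{eq:top} and the choice of leaders, $\lead(x)\in J(m(x))$. Call $m$ \emph{crowded} if $|J(m)|>8ck$. Each $p$ lies in at most $c$ sets $J(m)$, so \eqref{eq:load} gives
\[
\sum_m\load(m)|J(m)|\le\sum_m\sum_{p\in J(m)}\load(p)\le ck|U| .
\]
The crowded vertices therefore have total load at most $|U|/8$. In particular, $m(x)$ is crowded for at most $|U|/8$ vertices $x$.

Call the other vertices of $U$ \emph{ordinary}, and fix $z$. If $x$ is ordinary and $z\in T_x$, then $\lead(x)\in J(m)$ for some $m\in\WR_{2t}(z)$ that is not crowded. So these vertices $x$ have at most $8c^2k$ distinct leaders. A leader that is not popular at $z$ accounts for fewer than $\load(z)/B$ of them. Summing over $z$, the number of ordinary vertices that are not content is at most $8c^2k\cdot k|U|/B=|U|/8$.
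\end{proof}

\begin{lemma}\label{lem:popular}
Procedure Popular-Leaders computes, in $O(t\log^* n)$ rounds, an $(O(c^{10}t^{12}),2t)$-selection that contains at least half of $U$.
\end{lemma}

\begin{proof}
At most $B$ leaders are popular at any vertex. By \eqref{eq:load}, the total weight of $F$ is at most $Bk|U|$, so its monochromatic edges weigh at most $|U|/4$. Hence at most $|U|/4$ vertices have a rival with the color of their leader. With Lemma \ref{lem:content}, at least half of $U$ is selected.

Let $\{x,y\}$ be a link between selected vertices with different leaders. By Lemma \ref{lem:trees}(b) there is $z\in T_x\cap T_y$. Since $y$ is content, $\lead(y)$ is popular at $z$, and so it is a rival of $x$. Thus the two clusters have different colors.

Every vertex is within distance $t$ of its leader, so clusters have diameter at most $2t$. The number of colors is $O(B^2k^2)=O(c^{10}t^{12})$. Adjacent vertices of $F$ lie in intersecting trees, and hence within distance $4t$ in $G_U$. A round on $F$ therefore costs $O(t)$ rounds on $G_U$.
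\end{proof}

Lemmas \ref{lem:sim} and \ref{lem:popular} give our first result.

\begin{theorem}\label{thm:general}
Suppose that the vertices know a bound $c\ge\max\{2,\wcol_{2t}(G)\}$. Then every greedy algorithm of locality $t$ can be executed deterministically with vertex-averaged complexity
\[
O\big((t\log^* n+c^{10}t^{13})\log(ct)\big).
\]
\end{theorem}

The knowledge of $c$ can be dropped. The procedure returns a valid selection for any value of its parameter, so phase $j$ may use the value $j+2$. Halving then starts by phase $c$. Phase $j$ takes $((j+2)t)^{O(1)}\log^* n$ rounds and involves at most a $\min\{1,ct\,2^{c-j}\}$ fraction of the vertices. The averaged complexity remains $(ct)^{O(1)}\log^* n$.

\begin{corollary}
On every class of bounded expansion, every greedy algorithm of constant locality can be executed deterministically with vertex-averaged complexity $O(\log^* n)$.
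\end{corollary}

For every fixed $r$, this covers MIS and first-fit coloring of $G^r$, and inclusion-minimal distance-$r$ dominating sets. It covers maximal vertex-disjoint packings of any fixed connected graph. It also covers any constant number of greedy passes in sequence, since these merge into one pass of constant locality \cite{GKM}.

\subsection{Minor-Free Graphs: $O(t\log^4t\log^* n)$ Vertex-Averaged Complexity}\label{sec:minor}

In this section $G$ is $K_h$-minor-free, $h$ is known, and $t\ge2$. Hidden constants depend only on $h$. Let $c=O(t^{h-1})$ bound $\wcol_{2t}$ on all $K_h$-minor-free graphs, and set
\[
\beta=3\beta_0,\qquad \lambda=\big\lceil\log\big(2ct^2(\log t+2)\big)\big\rceil=O(\log t).
\]
The trees $T_x$ have polynomial size in $t$, and Procedure Popular-Leaders pays for this size in rounds. We now arrange to pay only for its logarithm. We build the following structure for $s=0,1,3,7,\dots$, deleting a small amount of load at each step.

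\begin{definition}
Let $H$ be an induced subgraph of $G_U$. An \emph{$s$-cover} of $H$ is a partition of $V(H)$ into clusters of diameter at most $\beta s$ in $G_U$. Each cluster has one of $\lambda$ colors, and different clusters of the same color are more than $s$ apart in $H$.
\end{definition}

All vertices of $G_U$, including those outside $H$, forward messages until the phase ends.

\subsubsection{Cutting Few Edges}

We need a low-diameter partition whose running time is linear in the diameter. It combines the star contraction of \cite{CHW} with re-partitioning inside the parts, as in \cite{Chang}.

\begin{lemma}\label{lem:cut}
Let the edges of $G_U$ have nonnegative weights of total $M$, and let $0<\epsilon<1$. In $O(\epsilon^{-1}\log^* n)$ rounds, $G_U$ can be partitioned into parts of diameter $O(1/\epsilon)$ in $G_U$, so that the edges between parts weigh at most $\epsilon M$.
\end{lemma}

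\begin{proof}
We first describe a \emph{star step} on a partition into connected parts of diameter at most $D$ in $G_U$. Contract the parts, adding up the weights of parallel edges. The resulting graph is $K_h$-minor-free, so it has an orientation of out-degree at most some constant $a$. Every node picks its heaviest incident edge. Counted with multiplicity, the picks carry at least $1/a$ of the weight.

Color the graph of picks by Fact \ref{f:def} with parameter $1/2$, and ignore the monochromatic picks. If fair coins declared each node a center or a leaf, each pick would lead from a leaf to a center with probability $1/4$. Fix the coins by conditional expectations, one color class at a time. Merge every leaf whose pick leads to a center into that center. An edge is used in at most one direction, so the weight between parts drops by a factor of at most $1-1/(8a)$. The parts stay connected and have diameter at most $3D+2$. The step takes $O((D+1)\log^* n)$ rounds.

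At stage $i$ we have connected parts of diameter at most $\beta_02^{i+1}$, with weight at most $M2^{-i}$ between them. Stage $0$ consists of singletons. To advance, apply a constant number of star steps, which reduces the weight between parts to $M2^{-i-2}$. Fact \ref{f:kpr}, with $D=\beta_02^{i+2}$, shows that each part can be divided into sets of diameter at most $D$ while cutting at most a $2^{-i-2}$ fraction of its internal weight. Each part finds such a division by exhaustive search, and splits the sets into connected components. This gives stage $i+1$ in $O(2^i\log^* n)$ rounds. We stop at stage $\lceil\log(1/\epsilon)\rceil$.
\end{proof}

\subsubsection{Procedure Label}

Suppose that $H$ has an $s$-cover, and let $r=2s+1\le2t$. Let $X\subseteq V(H)$ have positive weights $w$ of total $W$. In this subsection, links, paths and trees refer to Procedure Trees run on $H$, $r$, $X$ and $w$.

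Procedure Label gives every $x\in X$ a short list $L(x)$ of clusters of the $s$-cover, so that linked vertices have a cluster in common. These lists resemble the hub labels of \cite{CHKZ}. We compute them by a primal-dual process with multiplicative weights \cite{AHK}.

Each link $\{x,y\}$ is handled by its \emph{station}, the vertex of least ID in $T_x\cap T_y$. Each $x$ keeps a credit $\cre(x,K)$ for every cluster $K$, and a counter $\nu(x,z)$ for every $z\in T_x$. All of these start at zero. At all times,
\[
L(x)=\{K:\cre(x,K)\ge w(x)\},
\]
and a link $\{x,y\}$ is \emph{open} if $L(x)\cap L(y)=\emptyset$. The following iteration is repeated $N=300\gamma\lambda$ times.

\begin{enumerate}
\item Every $x$ divides a fresh budget of $w(x)$ among the vertices $z\in T_x$, in proportion to $2^{\nu(x,z)}$.
\item Every station goes through its open links. To each it assigns the largest amount $\mu$ that is still available, at this station, in the budgets of both endpoints. Both endpoints \emph{spend} $\mu$.
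\item For every link $\{x,y\}$ with amount $\mu$, and every cluster $K$ that meets its path, $\mu$ is added to $\cre(x,K)$ and to $\cre(y,K)$. If the budget of $x$ at $z$ was used up, $\nu(x,z)$ increases by one.
\end{enumerate}

Let $\sigma(x)$ be the total amount that $x$ spends. At the end, $x$ is \emph{discarded} if $|T_x|>16cr^2$ or $\sigma(x)>64\gamma\lambda\,w(x)$. The procedure takes $O(\lambda r)$ rounds.

\begin{lemma}\label{lem:label}
\leavevmode
\begin{enumerate}
\item[(a)] Every cluster in $L(x)$ is within distance $r$ of $x$, and $\sum_xw(x)|L(x)|\le8\gamma\lambda^2W$.
\item[(b)] The discarded vertices weigh at most $W/8$.
\item[(c)] If $\{x,y\}$ is a link and neither endpoint is discarded, then $L(x)\cap L(y)\ne\emptyset$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first bound the total spending. Take the ordered partition of Fact \ref{f:bp} for $H$ and $r$. A part has diameter at most $\lfloor r/2\rfloor=s$ in $H$, so it meets at most one cluster of each color. Let $L^*(x)$ be the set of clusters that meet a part reached by $x$. Then $|L^*(x)|\le\gamma\lambda$. For a link $\{x,y\}$, the earliest part on its path is reached by both endpoints. So the path meets a cluster $K^*\in L^*(x)\cap L^*(y)$.

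Suppose that this link receives an amount $\mu$ in some iteration. It was open when the iteration began, so one endpoint, say $x$, then had $\cre(x,K^*)<w(x)$. Charge $\mu$ to the pair $(x,K^*)$. Every charge to this pair is also added to its credit. Hence the charges made before the last iteration in which it is charged total less than $w(x)$. That iteration adds at most $w(x)$ more. All amounts together therefore total at most $2\gamma\lambda W$, and
\begin{equation}\label{eq:spend}
\sum_x\sigma(x)\le4\gamma\lambda W .
\end{equation}

(a) A cluster with positive credit at $x$ meets the path of a link of $x$. The vertices of such a path split into two subpaths of at most $s$ edges, so the path meets at most $2\lambda$ clusters. Thus $w(x)|L(x)|\le\sum_K\cre(x,K)\le2\lambda\sigma(x)$. Now apply \eqref{eq:spend}.

(b) By Lemma \ref{lem:trees}(c) and \eqref{eq:spend}, each of the two rules discards weight at most $W/16$.

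(c) Consider $\Phi(x)=\sum_{z\in T_x}2^{\nu(x,z)}$, which starts at $|T_x|$. If the budgets that $x$ uses up in an iteration total $b$, then $\Phi(x)$ is multiplied by $1+b/w(x)$, and $x$ spends at least $b$. So at the end $\Phi(x)\le|T_x|e^{\sigma(x)/w(x)}$. Note that $cr^2\le4ct^2\le2^\lambda$. If $x$ is not discarded, then for all $z\in T_x$,
\[
\nu(x,z)\le\log|T_x|+2\sigma(x)/w(x)\le\lambda+4+128\gamma\lambda\le133\gamma\lambda .
\]
Lists only grow, so a link $\{x,y\}$ that is open at the end was open in every iteration. In each of them, one endpoint used up its budget at the station $z$ of the link. Hence $\nu(x,z)+\nu(y,z)\ge N>266\gamma\lambda$, and an endpoint is discarded.
\end{proof}

The lists replace all links by a few paths per vertex, and Lemma \ref{lem:cut} can keep most of these paths whole. This yields one color of the next cover.

\begin{lemma}\label{lem:color}
In the setting above, $O(\lambda^2r\log^* n)$ rounds suffice to find a subset of $X$ of weight at least $W/2$, partitioned into sets that have diameter at most $\beta r$ in $G_U$ and are pairwise more than $r$ apart in $H$.
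\end{lemma}

\begin{proof}
Run Procedure Label. For every $x$ and every $K\in L(x)$, take a shortest path in $G_U$ from $x$ to the vertex of least ID in $K$. Call it a \emph{route} of $x$, and add $w(x)$ to the weight of each of its edges. A route has at most $(\beta+1)r$ edges. By Lemma \ref{lem:label}(a), the total edge weight is at most $8(\beta+1)\gamma\lambda^2rW$.

Apply Lemma \ref{lem:cut} with $1/\epsilon=64(\beta+1)\gamma\lambda^2r$. The edges between parts weigh at most $W/8$. Discard also every $x$ that has a route through such an edge. This loses weight at most $W/8$, so the surviving vertices weigh at least $3W/4$. By Lemma \ref{lem:label}(c), two linked survivors have uncut routes to a common vertex. Hence they lie in the same part.

It remains to reduce the diameter. Consider the random partition of Fact \ref{f:kpr} for $G_U$ and $D=\beta r$. Keep a survivor if its radius-$r$ ball is not split, which has probability at least $2/3$. Two kept vertices that are linked lie in the same set of this partition. So in every part, at least $2/3$ of the surviving weight can be arranged in sets of diameter at most $\beta r$ with no link between them. Each part finds such an arrangement by exhaustive search, in $O(\lambda^2r)$ rounds. No link joins survivors of different parts, and the total weight kept is at least $W/2$.
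\end{proof}

\subsubsection{The Selection}

We return to the trees $T_x$, $x\in U$, of radius $t$, and to their loads.

\begin{lemma}\label{lem:minorsel}
In $O(t\log^3t\log^* n)$ rounds on $G_U$, one can compute a $(\lambda,2\beta t)$-selection that contains at least half of $U$.
\end{lemma}

\begin{proof}
Use the loads as weights. Start with $H=G_U$ and its $0$-cover by singletons. Given an $s$-cover of $H$ with $s<t$, let $r=2s+1$. Apply Lemma \ref{lem:color} $\lambda$ times, always with this $H$ and this $s$-cover. In the $i$-th application, $X$ is the set of vertices of $H$ that have no new color yet, and the sets found become clusters of the new color $i$. Then delete from $H$ the vertices that have no new color. Deletions do not decrease distances, so the new clusters form an $r$-cover of what remains.

Stop as soon as $s\ge t$. At this point $s<2t$, and there have been at most $\log t+2$ steps. By \eqref{eq:load}, each step deletes load at most $2^{-\lambda}ct^2|U|$. By the choice of $\lambda$, the total deleted load is at most $|U|/2$.

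Select $x\in U$ if no vertex of $T_x$ was deleted. At least half of $U$ is selected. Group the selected vertices by the clusters of the final cover. If two of them are linked, then the path of their link survives in $H$, by Lemma \ref{lem:trees}(b). They are thus at distance at most $t\le s$ in $H$. So they lie in one cluster, or in clusters of different colors.

The step to radius $r$ takes $O(\lambda^3r\log^* n)$ rounds, and the radii sum to $O(t)$.
\end{proof}

Lemmas \ref{lem:sim} and \ref{lem:minorsel} give our second result.

\begin{theorem}\label{thm:minor}
Fix $h$, and let $t\ge2$. On $K_h$-minor-free graphs, every greedy algorithm of locality $t$ can be executed deterministically with vertex-averaged complexity $O(t\log^4t\log^* n)$. The worst-case complexity of the same execution is $O(t\log^3t\log n\log^* n)$.
\end{theorem}

\section{Randomized Algorithms}

The factor $\log^* n$ enters only through Fact \ref{f:def}. Replace it by letting every vertex of the graph to be colored choose one of $\lceil1/\epsilon\rceil$ colors uniformly at random. The expected monochromatic weight is then at most an $\epsilon$ fraction of the total.

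\begin{theorem}\label{thm:rand}
Every greedy algorithm of locality $t$ has a randomized execution that is always correct, with the following expected vertex-averaged complexity.
\begin{enumerate}
\item[(a)] $O(c^5t^7\log(ct))$, given a bound $c\ge\max\{2,\wcol_{2t}(G)\}$. For constant $t$, this is $O(1)$ on every class of bounded expansion.
\item[(b)] $O(t\log^4t)$ on $K_h$-minor-free graphs, for fixed $h$ and $t\ge2$.
\end{enumerate}
\end{theorem}

\begin{proof}
In Procedure Popular-Leaders, every coloring of $F$ yields a valid selection. With $4Bk=O(c^5t^6)$ random colors, the expected number of selected vertices is at least $|U|/2$, and the procedure takes $O(t)$ rounds.

In Section \ref{sec:minor}, the bounds on diameters, separation and rounds do not depend on the random colors. Conditioned on the past, a star step achieves its reduction of weight in expectation. By linearity, the weight bounds of Lemmas \ref{lem:cut} and \ref{lem:color} hold in conditional expectation. Hence the expected deleted load in Lemma \ref{lem:minorsel} is at most $|U|/2$, and that procedure now takes $O(t\log^3t)$ rounds.

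Both claims follow from Lemma \ref{lem:sim}.
\end{proof}

\section{A Lower Bound for Graphs of Arboricity Two}

We use the following problem, a relative of the low-diameter orderings of \cite{GKM}. In \emph{$t$-Ancestors}, every vertex $v$ outputs a positive integer, its \emph{rank}, and a set $I(v)$ of IDs. Distinct vertices within distance $t$ must have different ranks. The set $I(v)$ must be the union of $\{\mathrm{ID}(v)\}$ and the sets $I(u)$ of the lower-ranked vertices $u$ within distance $t$.

A greedy algorithm of locality $t$ solves this problem, by giving each vertex a rank above all ranks in its ball. For constant $t$, a coloring of $G^t$ therefore solves it in $\Delta^{O(1)}+O(\log^* n)$ rounds.

\begin{theorem}\label{thm:lower}
Fix $q\ge2$. There is an infinite family of graphs, with arboricity at most $2$ and $\wcol_{q-1}\le q+1$, on which every algorithm that solves $(2q-2)$-Ancestors with probability at least $2/3$ has expected vertex-averaged complexity $\Omega(\log n/\log\log n)$. This holds even if each vertex is charged only until it fixes its output.
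\end{theorem}

\begin{proof}
Let $T$ be large. By \cite{ES}, there is a $4T$-regular graph $F$ of girth at least $2T+2$ with $N\le T^{O(T)}$ vertices. It has $2TN$ edges. Obtain $G$ by replacing each edge with a path of $q$ edges. Then $n\le2qTN$. The graph $G$ is $2$-degenerate, so its arboricity is at most $2$. In an order that puts the vertices of $F$ first, everything weakly $(q-1)$-reachable from a vertex lies on a single one of these paths. Hence $\wcol_{q-1}(G)\le q+1$.

Represent each edge of $F$ by one interior vertex of its path. Representatives of adjacent edges are within distance $2q-2$. Given a correct output, sort the edges of $F$ by the ranks of their representatives. We use the token argument for increasing trails \cite{GK,Wink}. Put a token on every vertex of $F$, go through the edges in order, and swap the tokens at the two ends of each. Every token follows a trail of increasing ranks. At most $TN$ edges are among the first $T$ steps of some token. So at least $TN$ edges are the last edge of an increasing trail with $T+1$ edges.

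By the girth, such a trail is a shortest path of $F$. Let $u$ and $v$ represent its first and last edges. Their distance in $G$ is at least $q(T-1)+2>T+1$, and $\mathrm{ID}(u)\in I(v)$. Thus, in every correct output, at least $TN$ vertices list an ID from outside their radius-$(T+1)$ ball. Also, by induction on the rank, every listed ID is in use.

Now assign distinct IDs uniformly at random. Suppose that $v$ fixes its output within $T$ rounds, and lists an ID that does not occur in its radius-$(T+1)$ ball. Condition on the IDs in this ball and on all random bits. The least such listed ID is in use with probability at most $n/(n^3-n)$. So, except with probability $O(1/n)$, no vertex guesses correctly in this way.

Consequently, with probability at least $1/2$, at least $TN$ vertices take more than $T$ rounds. For some assignment of IDs, the expected average is therefore at least $T/(4q)$. Since $n\le T^{O(T)}$, this is $\Omega(\log n/\log\log n)$.
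\end{proof}

\section{Discussion}

For constraints between neighbors, the method of \cite{BT} needs only bounded arboricity, which is less than Theorem \ref{thm:general} assumes. Theorem \ref{thm:lower} with $q=2$ shows that this ends at locality two. For every even constant $t$, the two theorems locate the required radius of sparsity within a factor of four. A bound on $\wcol_{2t}$ guarantees $O(\log^* n)$ rounds on average, whereas a bound on $\wcol_{t/2}$ allows $\Omega(\log n/\log\log n)$.

The girth of the graphs in Theorem \ref{thm:lower} tends to infinity, so they form a nowhere dense class \cite{NO12}. Hence bounded expansion cannot be relaxed to nowhere denseness, the next standard notion of sparsity.

\section{Conclusion and Future Research Directions}

Under the vertex-averaged measure, all greedy algorithms of constant locality are as fast on classes of bounded expansion as on graphs of bounded degree. On minor-free graphs the cost is nearly linear in the locality.

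Three questions remain. We have not proved that bounded expansion is necessary for \emph{every} subgraph-closed class on which all these algorithms take $O(1)$ expected rounds on average, since our lower bound uses large girth. We do not know whether the factor $\log^4t$ can be removed. Finally, it would be interesting to know which greedy problems admit similar bounds with messages of $O(\log n)$ bits.

\end{document}
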